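# Differential Privacy from Randomized Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short randomized protocol reveals few bits about two databases, but those bits may expose an individual record. We show that every such protocol can be made differentially private. It keeps its guarantee on all inputs whose answer does not hinge on a small number of records, which we call the margin. For a $c$-bit protocol, information-theoretic privacy is achievable with a margin exponential in $c$ and logarithmic in the database size, and the exponential is necessary. Computational privacy reduces the margin to a polynomial for all constant-round protocols, with polynomial overhead in communication.

For distance estimation we avoid the exponential without cryptography. In every metric space, an interactive $c$-bit protocol with approximation factor $D$ yields a constant-size sketch with factor $O(cD)$, which can be made private above a logarithmic scale. Even without privacy, this extends to all metrics a trade-off that Andoni, Krauthgamer and Razenshteyn proved for norms.

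## 1 Introduction

Two institutions that keep records about people often wish to learn how their holdings relate. They would like to exchange little data, and they must not expose any individual. Randomized protocols and sketches address the first concern. Differential privacy [1] addresses the second.

Mironov, Pandey, Reingold and Vadhan [2] brought the two together in their paper introducing computational differential privacy. They obtained a private multiplicative approximation of the Hamming distance by applying randomized response to the sketches of Kushilevitz, Ostrovsky and Rabani [3]. Their argument uses the particular form of those sketches. We ask whether the mere existence of a short protocol would have sufficed.

McGregor et al. [4] showed that it does for *deterministic* protocols: $c$ bits sent in $k$ rounds can be made private at an additive error of $O(ck/\epsilon)$. Their parties in effect drift to nearby inputs as the conversation proceeds. In a randomized protocol this drift would depend on the coins, and could lead to the inputs on which those coins fail. Yet short protocols usually need randomness, as they do for the Hamming distance. We know of no earlier general conversion for them.

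**Sanitizing a protocol.** A private protocol *sanitizes* $\pi$ with *margin* $r$ if it gives the same answer as $\pi$ whenever that answer would survive changing $r$ records on each side. For a function of sensitivity one, this preserves any additive or multiplicative guarantee, up to a shift of $2r$ in the true value. For databases of $n$ bits, our results are as follows.

1. Every $c$-bit protocol is sanitized by an $\epsilon$-differentially private sketch with margin $O(4^c(c+\log n)/\epsilon^2)$ (Theorem 1). A margin of $2^{\Omega(c)}$ is necessary in general, even with unlimited interaction (Theorem 4).
2. Let $d$ be any metric in which adjacent databases are within distance one. If a $c$-bit protocol separates $d\le t$ from $d>T$, then a constant-size sketch separates $d\le \Omega(t/c)$ from $d>T+t$. It can be made private once $t/c\ge C\epsilon^{-2}\log n$, for an absolute constant $C$ (Theorems 2 and 3). For private protocols the factor $c$ is optimal up to $\log c$ (Theorem 4).
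3. Assuming subexponentially secure oblivious transfer with short messages, every constant-round protocol is sanitized with *computational* privacy against semi-honest parties. The margin is polynomial in $c$, $\log n$ and $1/\epsilon$. The communication is polynomial in these and the security parameter (Theorem 6).

For shortest-path metrics, such as edit distance, the second result has a converse. Figure 1 shows the resulting cycle.

$$\text{short protocol}\ \underset{\text{Theorem 3}}{\overset{\text{Theorem 2}}{\rightleftarrows}}\ \text{embedding}\ \xrightarrow{\text{Theorem 3}}\ \text{private sketch}\ \xrightarrow{\text{immediate}}\ \text{private protocol}\ \xrightarrow{\text{Theorem 3}}\ \text{embedding}$$

**Fig. 1.** Reductions for distance estimation, with the losses stated in the theorems.

All three constructions replace the input by a random nearby input, chosen *independently of the coins* of the run that produces the answer. Correctness is then automatic. The work lies in choosing the distribution so that adjacent inputs behave alike.

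Our results have two limitations. The parties' local computation need not be efficient, which the definitions of [2] permit. We also leave open whether the third result holds for an unbounded number of rounds.

**Sketches vs embeddings.** Andoni, Krauthgamer and Razenshteyn [5] proved that a *norm* with $c$-bit sketches of approximation $D$ has constant-size sketches of approximation $O(cD)$. They use the linear structure to sketch a product of copies of the space, and apply a direct-sum theorem of Andoni, Jayram and Pătraşcu [6]. This gives a single-scale map into Hilbert space, which they upgrade to a linear embedding into $\ell_p$ for $p<1$. Khot and Naor [7] showed that sketchable metrics need not embed into $\ell_p$. Theorem 2 shows that the single-scale map exists for every metric. Its proof uses the information-theoretic tools of [6, 8], with a reversible random walk in place of the product space.

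**Private vs secure approximations.** Secure approximation [9] requires that an estimate reveal nothing beyond the exact value, which may itself violate privacy. Naor and Nissim [10] hide the transcript of a protocol at a small cost in communication, but leave its output unchanged. Black-box methods for making outputs private [11, 12] add noise on the scale of the algorithm's own error, so they are most useful when that error can be made small. Our margins do not depend on it. In streaming, privacy can cost far more space than approximation does [13, 14]. The general idea of deriving privacy from robustness goes back to Dwork and Lei [15].

## 2 Definitions

**Databases.** Each party holds an element of a finite set $\mathcal D$. Adjacency makes $\mathcal D$ a connected graph, with distance $\mathrm{dist}$ and balls $B(x,r)$. The number $\Delta\ge2$ bounds both the degree and $\log_2|\mathcal D|$. For $n$ records over an alphabet $\Sigma$ we may take $\Delta=n|\Sigma|$. At most $\Delta^j$ databases lie at distance exactly $j$ from $x$, and $|B(x,r)|\le(\Delta+1)^r$.

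Throughout, $c\ge1$ and $0<\epsilon\le1$. Entropy $H$ and information $I$ are in nats, and $\mathrm{TV}$ is statistical distance.

**Protocols.** A *$c$-bit protocol* draws public coins $\omega$ from a finite set and then exchanges at most $c$ bits deterministically. Its *transcript* consists of $\omega$ and the messages, and determines an output bit. We write $p(x,y)$ for the probability of output 1. The protocols we construct may also use private coins and real numbers. In all cases the probability (or density) of a transcript factors as
$$\Pr[\tau\mid x,y]=A_\tau(x)B_\tau(y).\tag{1}$$
In a *sketch*, each party sends one message, without seeing the other's. A protocol *separates* $d\le t$ from $d>T$ if $p\ge2/3$ in the first case and $p\le1/3$ in the second.

**Definition 1 (DP protocol)** *A protocol is $(\epsilon,\delta)$-DP if, for every set $S$ of transcripts,*
$$\Pr[\tau\in S\mid x,y]\le e^\epsilon\Pr[\tau\in S\mid x',y']+\delta$$
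*whenever $(x',y')$ results from replacing one of $x,y$ by an adjacent database. When $\delta=0$ we write $\epsilon$-DP.*

Our lower bounds hold under this weak definition. Our sketches are $\epsilon$-DP for every value of the public coins, so they also protect against a malicious party.

**Definition 2 (Sanitization)** *A pair $(x,y)$ is $r$-robust for $\pi$, with value $b$, if $\pi$ outputs $b$ with probability at least $2/3$ on each pair in $B(x,r)\times B(y,r)$. A protocol sanitizes $\pi$ with margin $r$ if, on every $r$-robust pair, it outputs that pair's value with probability at least $2/3$.*

Privacy is always required on all inputs, robust or not.

**Definition 3 (Embedding)** *An $(R,T)$-embedding of a metric $d$ maps each point $x$ to a Euclidean unit vector $u(x)$, so that*
$$\|u(x)-u(y)\|^2\le d(x,y)/R\ \text{ always},\qquad \langle u(x),u(y)\rangle\le0.7\ \text{ if } d(x,y)>T.$$

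**From decisions to estimates.** Suppose $h(x,y)$ changes by at most one between adjacent inputs. Suppose $\pi$ returns an integer in $[0,N]$ that lies in $[f(h),g(h)]$ with probability at least $2/3$, where $f,g$ are nondecreasing. The test "is the estimate at least $\theta$?" is $r$-robust with value 1 if $f(h-2r)\ge\theta$, and with value 0 if $g(h+2r)<\theta$. Binary search with sanitized tests therefore finds, with probability at least $2/3$, a value $\theta$ satisfying
$$f(h-2r)-1<\theta\le g(h+2r).$$
With majority votes it uses $O(\log N\log\log N)$ tests, among which $\epsilon$ is divided. We consider only decisions from now on.

## 3 Relations among communication, embeddings and privacy

We begin with two lemmas (Section 3.1), which give the general conversion (Section 3.2). Metrics need a different argument (Section 3.3). Section 3.4 shows that the losses are necessary.

### 3.1 Stable averages and private projections

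The first lemma says that maximizing a strongly concave function over averages of nearby inputs is stable at a typical radius.

**Lemma 1.** *Let $K$ be a convex set, $\Phi\colon K\to[0,M]$ and $a\colon\mathcal D\to K$. Put*
$$J(v,v')=\Phi\Big(\frac{v+v'}2\Big)-\frac{\Phi(v)+\Phi(v')}2 .$$
*Let $a_\rho(x)$ maximize $\Phi$ over the convex hull of $a(B(x,\rho))$, up to additive error $\zeta$. Then for all $x,z$ and all integers $r\ge1$,*
$$\frac1r\sum_{\rho=1}^rJ\big(a_\rho(x),a_\rho(z)\big)\le\frac{M\cdot\mathrm{dist}(x,z)}r+\zeta .$$

*Proof.* Let $j=\mathrm{dist}(x,z)$, and let $m_x(\rho)$ be the supremum of $\Phi$ over the hull of $a(B(x,\rho))$. The midpoint of $a_\rho(x)$ and $a_\rho(z)$ lies in the hulls of radius $\rho+j$ around both $x$ and $z$. Hence the $\rho$-th term is at most
$$\tfrac12\big(m_x(\rho+j)-m_x(\rho)\big)+\tfrac12\big(m_z(\rho+j)-m_z(\rho)\big)+\zeta .$$
Both $m_x$ and $m_z$ are nondecreasing with values in $[0,M]$. Summing over $\rho$ counts each of their increments at most $j$ times. □

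The second lemma turns stable vectors into private messages. It combines noisy random projections [16] with Lipschitz extension, a standard tool in privacy [17].

**Lemma 2.** *Let $u,v$ map $\mathcal D$ into the Euclidean unit ball, with $\|u(x)-u(z)\|^2\le\mathrm{dist}(x,z)/R$ for all $x,z$, and likewise for $v$. Suppose*
$$R\ge2\ell^2\epsilon^{-2}\ln(200\ell\Delta).$$
*Then an $\epsilon$-DP sketch with $\ell$ numbers per party estimates $\langle u(x),v(y)\rangle$ with error less than $7/\sqrt\ell$, with probability at least $3/4$.*

*Proof.* The public coins are standard Gaussian vectors $g_1,\dots,g_\ell$. Alice computes
$$\varphi_i(x)=\min_z\Big\{\langle g_i,u(z)\rangle+\frac\epsilon\ell\,\mathrm{dist}(x,z)\Big\}$$
and sends each $\varphi_i(x)$ with independent Laplace noise of scale 1. Bob does the same with $v$. For every choice of the $g_i$, each $\varphi_i$ has sensitivity at most $\epsilon/\ell$. So the messages are $\epsilon$-DP [1].

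For $z$ at distance $j\ge1$ from $x$, the Gaussian tail bound gives
$$\Pr\big[\langle g_i,u(x)-u(z)\rangle>\epsilon j/\ell\big]\le e^{-\epsilon^2jR/(2\ell^2)}\le(200\ell\Delta)^{-j}.$$
Sum over $z$, over $i$ and over both parties. Except with probability $0.02$, every minimum is attained at the party's own input.

The estimate is the average of the $\ell$ products of corresponding numbers. Outside the event above, it equals an average of independent variables $(\langle g_i,u(x)\rangle+\xi_i)(\langle g_i,v(y)\rangle+\xi_i')$, where $\xi_i,\xi_i'$ are the noises. Each has mean $\langle u(x),v(y)\rangle$ and second moment at most $3+2+2+4=11$. By Chebyshev's inequality, the total failure probability is at most $11/49+0.02<1/4$. □

### 3.2 Communication implies privacy

**Theorem 1 (protocol ⇒ private sketch)** *Every $c$-bit protocol is sanitized with margin $O(4^c(c+\log\Delta)/\epsilon^2)$ by an $\epsilon$-DP sketch of $O(2^c)$ numbers.*

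*Proof.* We recall the standard factorization (see [18])
$$p(x,y)=2^{c/2}\langle a(x),b(y)\rangle,\qquad\|a(x)\|,\|b(y)\|\le1 .$$
For fixed coins it follows by induction on the protocol tree, padded to depth $c$. A leaf gives a constant matrix. Suppose Alice first sends the bit $m(x)$, and the two subtrees have factorizations $(a_0,b_0)$ and $(a_1,b_1)$. Place $a_{m(x)}(x)$ in summand $m(x)$ of a direct sum, and let $b=(b_0\oplus b_1)/\sqrt2$. Bob's moves are symmetric. Finally take the direct sum over $\omega$, with weights $\sqrt{\Pr[\omega]}$.

Apply Lemma 1 on the unit ball with $\Phi(v)=1-\|v\|^2$ and $\zeta=0$, so that $J(v,v')=\|v-v'\|^2/4$. By convexity, $u(x)=\frac1r\sum_{\rho=1}^ra_\rho(x)$ satisfies
$$\|u(x)-u(z)\|^2\le4\,\mathrm{dist}(x,z)/r .$$
Define $v$ from $b$ in the same way.

The number $2^{c/2}\langle u(x),v(y)\rangle$ is a convex combination of the values of $p$ on $B(x,r)\times B(y,r)$. On a robust pair it is at least $2/3$ or at most $1/3$, according to the value. Take $\ell=42^2\cdot2^c$ and $r=\lceil8\ell^2\epsilon^{-2}\ln(200\ell\Delta)\rceil$. Lemma 2 then estimates this number with error less than $1/6$, and we compare the estimate with $1/2$. □

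### 3.3 Random walks and protocol ⇒ embedding

**Theorem 2 (protocol ⇒ embedding)** *Let $d$ be any finite metric and $0<t\le T$. If a $c$-bit protocol, with any number of rounds, separates $d\le t$ from $d>T$, then $d$ has a $\big(\frac t{2400c},\,T+t\big)$-embedding.*

*Proof.* A *perturbation* assigns to each point $x$ two distributions $\mu_x,\nu_x$ on points, such that
$$\mathbb E_{z\sim\mu_x}d(x,z)+\mathbb E_{z\sim\nu_x}d(x,z)\le t/100 .$$
Let $\Pi_{xy}$ be the law of the transcript on independent inputs drawn from $\mu_x$ and $\nu_y$. Each perturbation defines unit vectors $f(x)=\sqrt{\Pi_{xx}}$, with one coordinate per transcript. We show that every perturbation separates far points, and that some mixture of perturbations keeps near points together.

**Far points.** Let $d(x,y)>T+t$. By Markov's inequality and the triangle inequality, $\Pi_{xx}$ and $\Pi_{yy}$ output 0 with probability at most $1/3+0.01$. Likewise, $\Pi_{xy}$ and $\Pi_{yx}$ output 1 with probability at most $1/3+0.02$. By (1) we have $\Pi_{xx}\Pi_{yy}=\Pi_{xy}\Pi_{yx}$ on every transcript. Cauchy–Schwarz now gives
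$$\langle f(x),f(y)\rangle=\sum_{\text{output }0}\sqrt{\Pi_{xx}\Pi_{yy}}+\sum_{\text{output }1}\sqrt{\Pi_{xy}\Pi_{yx}}\le0.7 .\tag{2}$$

**Near points, on average.** Let $w(x,z)=w(z,x)>0$ be weights on pairs $x\ne z$, normalized so that $\sum_{x\ne z}w(x,z)d(x,z)=1$. We claim that some perturbation satisfies
$$\sum_{x\ne z}w(x,z)\|f(x)-f(z)\|^2\le2400c/t .\tag{3}$$

Define the distribution $s(x)=\sum_{z\ne x}w(x,z)d(x,z)$. For an integer $L$, let $\theta=t/(100L)$. Consider the Markov chain with $P(x,z)=\theta w(x,z)/s(x)$ for $z\ne x$, taking $L$ so large that $P(x,x)\ge1/2$ for all $x$. The chain is reversible with respect to $s$. From every point, its next step has expected length exactly $\theta$.

Let $Z_0,\dots,Z_L$ be a stationary walk, and let $W$ be the transcript of the protocol on $(Z_0,Z_L)$. Given $Z_j=x$, the endpoints are independent, with laws $P^j(x,\cdot)$ and $P^{L-j}(x,\cdot)$. These laws form a perturbation, because $L\theta=t/100$. Its vector $f_j(x)$ is the square root of the law of $W$ given $Z_j=x$.

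The Markov property gives
$$I(W;Z_{j+1}\mid Z_j)\le I(W,Z_{<j};Z_{j+1}\mid Z_j)=I(W;Z_{j+1}\mid Z_{\le j}).$$
The right-hand sides sum to at most $I(W;Z_0,\dots,Z_L)\le c$, since the coins are independent of the walk. The same holds for the reversed walk. Hence some $j<L$ has
$$I(W;Z_{j+1}\mid Z_j)+I(W;Z_j\mid Z_{j+1})\le2c/L .$$

Recall that $\mathrm{KL}(Q\|Q')\ge\|\sqrt Q-\sqrt{Q'}\|^2$. So the two terms bound the mean squared distances of $f_j(Z_j)$ and $f_{j+1}(Z_{j+1})$ from a common vector, the square root of the law of $W$ given $(Z_j,Z_{j+1})$. Therefore
$$\mathbb E\|f_j(Z_j)-f_{j+1}(Z_{j+1})\|^2\le4c/L .$$
Keeping only the event $Z_j=Z_{j+1}$, and using $P(x,x)\ge1/2$, we also get
$$\mathbb E_{z\sim s}\|f_j(z)-f_{j+1}(z)\|^2\le8c/L .$$
Since $Z_{j+1}\sim s$, the last two bounds give $\mathbb E\|f_j(Z_j)-f_j(Z_{j+1})\|^2\le24c/L$. The left side equals $\theta\sum w(x,z)\|f_j(x)-f_j(z)\|^2$. This proves (3).

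**Near points, in the worst case.** As the perturbation varies, the vectors
$$\Big(\|f(x)-f(z)\|^2-\frac{2400c}t\,d(x,z)\Big)_{x\ne z}$$
form a compact set. Suppose its convex hull misses the nonpositive orthant. Then some nonnegative weight vector has positive inner product with the whole set. By symmetry and compactness, the weights may be taken symmetric and strictly positive. This contradicts (3).

So there are finitely many perturbations, with vectors $f^{(i)}$ and probabilities $q_i$, whose average is nonpositive in every coordinate. The map $u=\bigoplus_i\sqrt{q_i}\,f^{(i)}$ satisfies the first condition of Definition 3. By (2) it satisfies the second. □

**Theorem 3 (embedding ⇔ privacy)** *Let $d\le\mathrm{dist}$ be a metric on $\mathcal D$.*

**Claim I.** *If $d$ has an $(R,T)$-embedding, then a sketch of $O(1)$ bits separates $d\le R/5$ from $d>T$. If also $R\ge C\epsilon^{-2}\log\Delta$, for an absolute constant $C$, then so does an $\epsilon$-DP sketch of $O(1)$ numbers.*

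**Claim II.** *If $d=\mathrm{dist}$ and an $\epsilon$-DP protocol of any length separates $d\le0$ from $d>T$, then $d$ has a $(1/(2\epsilon),T)$-embedding.*

*Proof.* **Claim I.** When $d(x,y)\le R/5$ we have $\langle u(x),u(y)\rangle\ge0.9$, as against at most $0.7$ for far pairs. The signs of a Gaussian projection of two vectors disagree with probability proportional to their angle, so $O(1)$ signs distinguish the cases. For the private sketch, apply Lemma 2 with $v=u$ and $\ell=4900$.

**Claim II.** Let $u(x)=\sqrt{\Pi_{xx}}$, with no perturbation. The calculation in (2) bounds the inner product of far points by $2/3$. Privacy gives $\Pi_{zz}\ge e^{-2\epsilon d(x,z)}\Pi_{xx}$ pointwise. Hence $\langle u(x),u(z)\rangle\ge1-\epsilon d(x,z)$, that is, $\|u(x)-u(z)\|^2\le2\epsilon d(x,z)$. □

### 3.4 The losses are necessary

Linear and nearly linear lower bounds on the error of private protocols appear in [4, 19]. We need hard instances that also have short randomized protocols, and a standard hybrid argument supplies them. In this subsection $\mathcal D=\Sigma^n$, and adjacent databases differ in one record.

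**Lemma 3.** *Let $Q_0,Q_1$ be distributions on $\Sigma^2$ with $|\mathbb E_{Q_0}f(a)g(b)-\mathbb E_{Q_1}f(a)g(b)|\le\beta$ for all $f,g\colon\Sigma\to[0,1]$. The probabilities that a $(1,\delta)$-DP protocol outputs 1 under $Q_0^n$ and $Q_1^n$ differ by at most $n(e^2\beta+2\delta)$.*

*Proof.* Switch one pair of records $(a,b)$ at a time, fixing the others. Write the transcript probability as $A_\tau(a)B_\tau(b)$ and fix any $a_0,b_0$. Replace $A_\tau(a)$ by $\min\{A_\tau(a),eA_\tau(a_0)\}$, and truncate $B_\tau$ likewise. For each $(a,b)$, privacy implies that this removes total mass at most $2\delta$. After truncation, $\tau$ contributes at most $e^2\beta A_\tau(a_0)B_\tau(b_0)$ to the difference. These bounds sum to $e^2\beta$. □

**Theorem 4**

**Claim I.** *For every $r\ge1$ there is a two-round protocol with $c=2\log_2r+O(1)$ and $\log\Delta=O(c)$ that no $(1,\frac1{100r})$-DP protocol sanitizes with margin $r$.*

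**Claim II.** *For arbitrarily large $c$ there are a metric $d\le\mathrm{dist}$, with $\log\Delta=O(c)$, and a scale $t=\Theta(c^3)$ such that a $c$-bit protocol separates $d\le t$ from $d>2t$. Yet for some $t'=O(t\log c/c)$, no $1$-DP protocol separates $d\le t'$ from $d>3t$.*

*Proof.* **Claim I.** Let $n=6r$ and $\Sigma=\{0,1\}^m$. The coins select an index $i$. Alice sends $x_i$, and Bob announces $\langle x_i,y_i\rangle\bmod2$. Let $Q_b$ be uniform on pairs with inner product $b$. Every input in the support of $Q_b^n$ is $r$-robust with value $b$, so a sanitizer distinguishes $Q_0^n$ from $Q_1^n$ with advantage $1/3$.

The Hadamard matrix has norm $2^{m/2}$, which gives $\beta\le6\cdot2^{-m/2}$. Choose the least $m$ with $2^{m/2}\ge1400r$. Lemma 3 bounds the advantage by $0.32$.

**Claim II.** Let $\Sigma$ be a constant-degree expander on $2^m$ vertices, whose nontrivial normalized eigenvalues have absolute value at most $1/2$. Its diameter is at most $m+1$. Put $n=m^3$ and
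$$d(x,y)=\frac1{m+1}\sum_id_\Sigma(x_i,y_i).$$
Let $Q_1$ be uniform on $\Sigma^2$. Since the degree is constant, there is a constant $\alpha>0$ such that $d>3\alpha n$ with probability $1-o(1)$ under $Q_1^n$. Set $t=\alpha n$. Exchanging $O(1)$ random records separates $d\le t$ from $d>2t$, so $c=\Theta(m)$.

Let $Q_0$ be the law of the endpoints of a stationary walk of length $j=\lceil\log_2(100n)\rceil$. Under $Q_0^n$ we always have $d\le t':=nj/m$. The eigenvalue bound gives $\beta\le2^{-j}$. By Lemma 3 a private protocol has advantage below $0.1$, whereas separation requires $1/3-o(1)$. □

## 4 Sanitization with computational privacy

Cryptography can hide the transcript, so it suffices to make the *output* private. We do this unconditionally in Section 4.1 and add the cryptography in Section 4.2.

### 4.1 Stabilizing the output

**Theorem 5** *Let $\pi$ have $k$ alternating rounds, each a message of $c$ bits, and let $0<\eta\le1$. There are a protocol $\pi^*$ and an integer $r$, with $r$ and the communication both at most $(2c\log_2\Delta/\eta)^{2^{O(k)}}$, such that the probability $p^*$ of output 1 satisfies:*

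1. *$p^*(x,y)$ is a convex combination of the values of $p$ on $B(x,r)\times B(y,r)$.*
2. *$|p^*(x,y)-p^*(\tilde x,\tilde y)|\le\eta$ whenever $\mathrm{dist}(x,\tilde x)\le1$ and $\mathrm{dist}(y,\tilde y)\le1$.*

We stabilize one round at a time, applying Lemma 1 to the entropy of that round's message. Entropy ranges over an interval of length at most $c$, which removes the exponential loss. It depends on the other party's input, so the speaker estimates it from trial runs.

*Proof.* **Strategies.** A *strategy* is a distribution on $\mathcal D$: the party draws an input from it and follows $\pi$. Let $\Pi_i(\mu,\nu)$ be the law of the coins and the first $i$ messages under strategies $\mu,\nu$. It is linear in each argument.

For a partial transcript $\tau$ after which Alice speaks, let $\mu[\tau]$ be the law of her next message, given that her drawn input is consistent with $\tau$. If that event has probability zero, choose the law arbitrarily. When Alice speaks in round $i$, a sample of $\Pi_i(\mu,\nu)$ is obtained by drawing $\tau\sim\Pi_{i-1}(\mu,\nu)$ and appending a message from $\mu[\tau]$.

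For a law $q$ on $c$-bit messages, put $\psi(q)=H\big(\frac12q+\frac12\mathrm{Unif}\big)\in[0,c]$. The partial derivatives of $\psi$ lie in a fixed interval of length $\frac12(c+1)\ln2\le c$. This fact and Pinsker's inequality give, respectively,
$$|\psi(q)-\psi(q')|\le c\,\mathrm{TV}(q,q'),\qquad\psi\Big(\frac{q+q'}2\Big)-\frac{\psi(q)+\psi(q')}2\ge\frac{\mathrm{TV}(q,q')^2}8 .\tag{4}$$

**Parameters.** Set $\eta_k=\eta/4$ and $s_k=1$. For $i=k,\dots,1$, set
$$r_i=\Big\lceil\frac{256cs_i}{\eta_i^2}\Big\rceil,\quad\gamma_i=\frac{\eta_i^2}{256\,r_i\ln(\Delta+1)},\quad s_{i-1}=s_i+r_i,\quad\eta_{i-1}=\frac{\gamma_i\eta_i^2}{30c}.$$
Let $N_i$ be the least integer with
$$4r_i(\Delta+1)^{2s_{i-1}}\exp\big(-N_i\gamma_i^2\eta_i^2/(8c^2)\big)\le\eta/(4k).\tag{5}$$
Each step increases the parameters polynomially. Thus $r=\sum_ir_i$ and $kc(1+\sum_iN_i)$, which will bound the communication, are as claimed.

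**The protocol.** Alice maintains a strategy $\mu^i_z$ for every $z\in\mathcal D$, and Bob maintains $\nu^i_w$ for every $w\in\mathcal D$. Initially these are the point masses at $z$ and $w$. We describe stage $i$ when round $i$ is Alice's; the other case is symmetric.

1. The parties run the first $i-1$ rounds $N_i$ times independently, with strategies $\mu_x^{i-1}$ and $\nu_y^{i-1}$.
2. For a distribution $\lambda$ on $\mathcal D$, put $q_\lambda(\tau)=\sum_z\lambda(z)\mu_z^{i-1}[\tau]$. Let $\widehat\Phi(\lambda)$ be the average of $\psi(q_\lambda(\tau))$ over the sampled $\tau$.
3. For each $z$ and $1\le\rho\le r_i$, Alice finds the maximizer $\lambda_{z,\rho}$ of $\widehat\Phi(\lambda)+\gamma_iH(\lambda)$ among distributions on $B(z,\rho)$. Let $\lambda_z$ be the average of these over $\rho$.
4. She sets $\mu^i_z=\sum_{z'}\lambda_z(z')\mu^{i-1}_{z'}$. Bob sets $\nu^i_w=\nu^{i-1}_w$.

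After stage $k$, they run $\pi$ with strategies $\mu_x^k,\nu_y^k$ and fresh coins, and return its output. These strategies are supported on $B(x,r)$ and $B(y,r)$, which proves the first assertion.

**The invariant.** Consider independent executions on $(x,y)$ and $(\tilde x,\tilde y)$, and mark the objects of the second with tildes. We show that, except with probability $i\eta/(4k)$, the following hold for all $z\in B(x,s_i)$ and $w\in B(y,s_i)$:

- (a) $\mathrm{TV}(\mu^i_z,\tilde\mu^i_z)\le\eta_i$ and $\mathrm{TV}(\nu^i_w,\tilde\nu^i_w)\le\eta_i$.
- (b) $\mathrm{TV}\big(\Pi_i(\mu^i_z,\nu^i_w),\Pi_i(\mu^i_x,\nu^i_y)\big)\le\eta_i$.

Together they imply
$$\mathrm{TV}\big(\Pi_i(\mu^i_x,\nu^i_y),\Pi_i(\tilde\mu^i_{\tilde x},\tilde\nu^i_{\tilde y})\big)\le3\eta_i .\tag{6}$$
For $i=k$ this gives the second assertion, since $3\eta_k+\eta/4=\eta$.

The invariant is trivial for $i=0$. Fix outcomes of the first $i-1$ stages for which it holds, and suppose Alice speaks in round $i$. Drop the superscript $i-1$. Write $\sigma=\eta_{i-1}\le\eta_i/4$, $\gamma=\gamma_i$ and $U=B(x,s_{i-1})$. For $z\in B(x,s_i)$, all the distributions $\lambda_{z,\rho}$ are supported in $U$.

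Let $G=\Pi_{i-1}(\mu_x,\nu_y)$ and $\Phi(\lambda)=\mathbb E_{\tau\sim G}\psi(q_\lambda(\tau))$. Let $\Gamma(\lambda)$ be the law of $\tau\sim G$ followed by a message from $q_\lambda(\tau)$. Define $\lambda^*_{z,\rho}$ and $\lambda^*_z$ as in step 3, with $\Phi$ in place of $\widehat\Phi$. For $\lambda$ supported in $U$ and $w\in B(y,s_{i-1})$,
$$\mathrm{TV}\Big(\Pi_i\big(\textstyle\sum_z\lambda(z)\mu_z,\ \nu_w\big),\ \Gamma(\lambda)\Big)\le\sigma .\tag{7}$$
For point masses this follows from (b), and in general from linearity.

**Sampling error.** As in stochastic convex optimization [20], regularization lets us avoid uniform convergence of $\widehat\Phi$. Fix $z,\rho$, and write $\lambda,\lambda^*$ for the two maximizers. Both lie in the relative interior of their simplex, because $H$ has infinite slope at the boundary. The function $\widehat\Phi$ is concave, and $H$ is 1-strongly concave in $\ell_1$. The first-order conditions therefore give
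$$\gamma\|\lambda-\lambda^*\|_1^2\le\big\langle\nabla\widehat\Phi(\lambda^*)-\nabla\Phi(\lambda^*),\ \lambda-\lambda^*\big\rangle .$$
The point $\lambda^*$ does not depend on the new samples. So each coordinate of $\nabla\widehat\Phi(\lambda^*)$ is an average of $N_i$ independent variables in an interval of length $c$.

Apply Hoeffding's inequality with deviation $\gamma\eta_i/4$, and take a union bound using (5). Except with probability $\eta/(4k)$, both executions satisfy
$$\|\lambda_{z,\rho}-\lambda^*_{z,\rho}\|_1\le\eta_i/4\quad\text{for all }z\in B(x,s_i),\ \rho\le r_i .\tag{8}$$

**Proof of (a).** By (6), $\mathrm{TV}(G,\tilde G)\le3\sigma$. Let $z\in U$, and let $\mathbf 1_z$ be its point mass. By the invariant, $\Pi_{i-1}(\tilde\mu_z,\tilde\nu_y)$ is within $3\sigma$ of $G$, hence within $6\sigma$ of $\tilde G$. Consecutive laws in the list
$$\tilde\Gamma(\mathbf 1_z),\quad\Pi_i(\tilde\mu_z,\tilde\nu_y),\quad\Pi_i(\mu_z,\nu_y),\quad\Gamma(\mathbf 1_z)$$
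are therefore within $6\sigma$, $2\sigma$ and $\sigma$. By linearity, $\mathrm{TV}(\Gamma(\lambda),\tilde\Gamma(\lambda))\le9\sigma$ for all $\lambda$ on $U$. It follows that $\mathbb E_{\tau\sim G}\mathrm{TV}(q_\lambda(\tau),\tilde q_\lambda(\tau))\le12\sigma$. By (4),
$$|\Phi(\lambda)-\tilde\Phi(\lambda)|\le12c\sigma+3c\sigma=15c\sigma .$$

If two $\gamma$-strongly concave functions differ by at most $b$ everywhere, their maximizers are within $\sqrt{2b/\gamma}$. Hence $\|\lambda^*_{z,\rho}-\tilde\lambda^*_{z,\rho}\|_1\le\sqrt{30c\sigma/\gamma}=\eta_i$ for $z\in B(x,s_i)$. With (8) this gives $\mathrm{TV}(\lambda_z,\tilde\lambda_z)\le3\eta_i/4$, and so
$$\mathrm{TV}(\mu^i_z,\tilde\mu^i_z)\le3\eta_i/4+\sigma\le\eta_i .$$
Bob's strategies have not changed.

**Proof of (b).** The distribution $\lambda^*_{z,\rho}$ maximizes $\Phi$ on its simplex up to $\zeta=\gamma r_i\ln(\Delta+1)=\eta_i^2/256$. Apply Lemma 1 to $\Phi$, with $a(z)=\mathbf 1_z$ and $M=c$. By (4) and Jensen's inequality, $J(\lambda,\lambda')\ge\mathrm{TV}(\Gamma(\lambda),\Gamma(\lambda'))^2/8$. For $z\in B(x,s_i)$, averaging over $\rho$ yields
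$$\mathrm{TV}\big(\Gamma(\lambda^*_z),\Gamma(\lambda^*_x)\big)^2\le8\Big(\frac{cs_i}{r_i}+\zeta\Big)\le\frac{\eta_i^2}{16}.$$
By (7) and (8), the distance in (b) is at most $2\sigma+\eta_i/4+\eta_i/4\le\eta_i$. □

### 4.2 Hiding the transcript

We use the semi-honest form of the strongest privacy notion in [2].

**Definition 4 (SIM⁺-CDP)** *A protocol is $\epsilon$-SIM⁺-CDP against semi-honest parties if it securely computes, against such parties and in the ideal/real sense, a functionality that is $\epsilon$-differentially private in each input.*

**Assumption.** For some $\alpha>0$ and all $b\le\kappa^{\alpha/2}$, there is a 1-out-of-$2^b$ oblivious transfer with communication $\mathrm{poly}(b,\kappa)$ and running time $\mathrm{poly}(2^b,\kappa)$. It is secure for semi-honest parties against distinguishers of size $2^{\kappa^\alpha}$. Lipmaa's protocol [21] provides this if decisional composite residuosity is subexponentially hard.

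**Theorem 6 (protocol ⇒ SIM⁺-CDP protocol)** *Under the assumption, for every fixed $k$, each $k$-round protocol with $c$-bit messages is sanitized with margin $\mathrm{poly}(c,\log\Delta,1/\epsilon)$ by a protocol that is $\epsilon$-SIM⁺-CDP against semi-honest parties. Its communication is $\mathrm{poly}(c,\log\Delta,1/\epsilon,\kappa)$.*

*Proof.* Take $\pi^*$ from Theorem 5 with $\eta=\epsilon/100$. Output the majority of three runs, flipped with probability $1/8$. On a robust pair this is correct with probability at least $\frac18+\frac34\cdot\frac{20}{27}>0.68$. Between adjacent inputs, the probability of each output changes by at most $2\eta$.

We next shorten the randomness, following Newman [22]. There are at most $2^{2\Delta}$ input pairs. By Hoeffding's inequality, some list of $O(\Delta/\eta^2)$ settings of all coins, public and private, preserves every output probability to within $\eta$. A seed of $O(\log(\Delta/\eta))$ bits selects a setting. Call the resulting functionality $F$.

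On robust pairs $F$ is correct with probability at least $2/3$. Each of its outputs has probability at least $0.115$, and this probability changes by at most $4\eta$ between adjacent inputs. So $F$ is $\epsilon$-differentially private.

Finally, compute $F$ by the method of Naor and Nissim [10]. The parties hold XOR shares of the seed and of the messages so far, at most $b=\mathrm{poly}(c,\log\Delta,1/\epsilon)$ bits in all. The seed shares are independent and uniform. For each next bit, the speaker builds a table of its value under every possible share of the listener, masking all entries with one fresh random bit. The listener retrieves the appropriate entry by oblivious transfer. The output is computed as a last such bit, and only its shares are exchanged.

With ideal transfers, a party's view consists of uniform bits and one final share determined by the output, so it is perfectly simulatable. Implement the transfers with security parameter $(\kappa+b)^{2/\alpha}$. For fixed inputs the tables can be hardwired into circuits of size $2^{O(b)}\mathrm{poly}(\kappa)$, so the usual hybrid argument applies. □

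The protocol in Claim I of Theorem 4 has two rounds and $\log\Delta=O(c)$. For constant-round protocols with $\log\Delta=O(c)$ and constant $\epsilon$, the worst-case margin is therefore $2^{\Theta(c)}$ under information-theoretic privacy, however much the parties communicate. Under computational privacy it is polynomial in $c$, with polynomial communication.

## References

1. Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: TCC 2006
2. Mironov, I., Pandey, O., Reingold, O., Vadhan, S.: Computational differential privacy. In: CRYPTO 2009
3. Kushilevitz, E., Ostrovsky, R., Rabani, Y.: Efficient search for approximate nearest neighbor in high dimensional spaces. In: STOC 1998
4. McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., Vadhan, S.: The limits of two-party differential privacy. In: FOCS 2010. Corrected version: ECCC TR11-106
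5. Andoni, A., Krauthgamer, R., Razenshteyn, I.: Sketching and embedding are equivalent for norms. In: STOC 2015
6. Andoni, A., Jayram, T.S., Pătraşcu, M.: Lower bounds for edit distance and product metrics via Poincaré-type inequalities. In: SODA 2010
7. Khot, S., Naor, A.: The Andoni–Krauthgamer–Razenshteyn characterization of sketchable norms fails for sketchable metrics. In: SODA 2019
8. Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D.: An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci. **68**(4) (2004)
9. Feigenbaum, J., Ishai, Y., Malkin, T., Nissim, K., Strauss, M., Wright, R.N.: Secure multiparty computation of approximations. In: ICALP 2001
10. Naor, M., Nissim, K.: Communication preserving protocols for secure function evaluation. In: STOC 2001
11. Blocki, J., Grigorescu, E., Mukherjee, T., Zhou, S.: How to make your approximation algorithm private. In: APPROX/RANDOM 2023
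12. Tětek, J.: Additive noise mechanisms for making randomized approximation algorithms differentially private. In: APPROX/RANDOM 2024
13. Dinur, I., Stemmer, U., Woodruff, D.P., Zhou, S.: On differential privacy and adaptive data analysis with bounded space. In: EUROCRYPT 2023
14. Epasto, A., Lyu, X., Manurangsi, P.: Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209 (2026)
15. Dwork, C., Lei, J.: Differential privacy and robust statistics. In: STOC 2009
16. Kenthapadi, K., Korolova, A., Mironov, I., Mishra, N.: Privacy via the Johnson–Lindenstrauss transform. J. Privacy and Confidentiality **5**(1) (2013)
17. Kasiviswanathan, S.P., Nissim, K., Raskhodnikova, S., Smith, A.: Analyzing graphs with node differential privacy. In: TCC 2013
18. Linial, N., Shraibman, A.: Lower bounds in communication complexity based on factorization norms. In: STOC 2007
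19. Chen, L., Ghazi, B., Kumar, R., Manurangsi, P.: On distributed differential privacy and counting distinct elements. In: ITCS 2021
20. Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Stochastic convex optimization. In: COLT 2009
21. Lipmaa, H.: An oblivious transfer protocol with log-squared communication. In: ISC 2005
22. Newman, I.: Private vs. common random bits in communication complexity. Inf. Process. Lett. **39**(2) (1991)
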